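# A Short Proof of Privacy and the Risk Decomposition for Decoupled Private Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Wang and Banerjee (2026). It states that their decoupled ridge estimator is differentially private, and that its risk is the sum of a bias, a sampling variance and a privacy variance, up to $o(1/n)$. A common rescaling of two neighboring estimates reduces privacy to one chain of inequalities, with a smaller sensitivity constant. Expanding one square gives the decomposition with a two-sided, finite-sample remainder. The printed theorem omits necessary hypotheses, as univariate counterexamples show. We recover its $o(1/n)$ remainder under the assumptions used in the original proof and an explicit margin condition. When clipping is negligible and the signal stays away from the boundary of the parameter ball, we characterize exactly when the printed formula holds.

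## 1. Introduction

Regression coefficients fitted to personal records can disclose those records. Output perturbation prevents this by adding noise proportional to the largest influence of one record. For least squares, that influence is large when the Gram matrix is nearly singular. Wang and Banerjee (2026), cited below as WB, therefore supplement the ridge penalty $\alpha$ with a floor $c$ on the smallest eigenvalue. Their central result, Theorem 3.3, asserts privacy and a three-term risk formula. Their rates and tuning rules are derived from it.

**Differential privacy and sensitivity.** Two datasets $Z,Z'$ of size $n$ are neighbors if they differ in one record. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-differentially private (DP) if
$$\Pr(\mathcal A(Z)\in S)\le e^\varepsilon\Pr(\mathcal A(Z')\in S)+\delta$$
for all neighbors and all measurable $S$. Like WB, we use two textbook facts.

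- *Gaussian mechanism* (Dwork & Roth, 2014; Balle & Wang, 2018, Theorem 1). Let $\varepsilon,\delta\in(0,1)$ and $\zeta\sim\mathcal N(0,I)$. Suppose $\|f(Z)-f(Z')\|\le\Delta$ for all neighbors, and $\sigma\ge\Delta\sqrt{2\log(1.25/\delta)}/\varepsilon$. Then $f(Z)+\sigma\zeta$, and any fixed measurable function of it, is $(\varepsilon,\delta)$-DP.
- *Projection.* The map $\Pi_a(v)=v/\max\{1,\|v\|/a\}$ is 1-Lipschitz.

Norms are Euclidean for vectors and operator norms for matrices.

**Our contributions.** The privacy proof in WB combines three lemmas: a bound for eigenvalue boosting (Lemma 3.1, stated without proof), a refined contraction inequality for $\Pi_a$ (Lemma A.1), and a perturbation bound (Lemma 3.2). The contraction inequality requires three cases, trigonometry and a derivative. We eliminate it with one observation: *two estimates can be shrunk by a common factor until one reaches the ball, without changing either projection.* One short lemma remains, and the term $4R_x^2R_\theta$ in the sensitivity improves to $2R_x^2R_\theta$.

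For the risk, the original proof sets both parameter projections aside and asserts the size of the clipping error. We account for both effects using only the first two moments of the noise.

**The statement proved.** WB's Theorem 3.3 places no restriction on $\varepsilon$, on the clipping radii, or on how close the signal is to the boundary. In that generality it is false (Section 2). We prove privacy for $\varepsilon\le1$, and the argument applies whenever the classical Gaussian calibration is valid. We prove the decomposition for the unchanged algorithm and all parameter values, with an explicit remainder. We then give conditions under which the remainder is $o(1/n)$. We do not reprove WB's Theorems 3.4, 3.5 and 5.1.

### 1.1. Related Work

The estimator and the three-term formula are due to WB, whose proof is the only earlier one we know. We keep their use of the standard perturbation identity for linear systems, and of the ridge bias–variance expansion that goes back to Hoerl and Kennard (1970). Regularization adapted to the smallest Gram eigenvalue appears earlier in Sheffet (2017) and Wang (2018).

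Output perturbation is usually analyzed through the sensitivity bound $2L/(n\mu)$ for minimizers of $L$-Lipschitz, $\mu$-strongly convex losses (Chaudhuri et al., 2011; Lowy & Razaviyayn, 2021). That bound does not apply directly here, since the penalty depends on the data and a projected minimizer need not be a constrained minimizer. Our constant nevertheless has this form, with $L=R_x(R_xR_\theta+R_y)$ and $\mu=c+\alpha$. The geometric fact behind the rescaling, that a projection is constant along outward rays, is classical (see Bruck, 1973).

Barber and Duchi (2014) bound truncation bias in private mean estimation, and Zhu et al. (2021) study how projection changes the bias and variance of a private release. The failure of the classical Gaussian calibration for large $\varepsilon$ was shown by Balle and Wang (2018).

**Roadmap.** Section 2 presents the rescaling and the counterexamples in one dimension. Section 3 states the general results, and Section 4 deduces the tuning rules. Proofs are in Appendix A.

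## 2. An Appetizer: Rescaling in the Univariate Case

For $p=1$ and unit design variance, let $\tilde x_i,\tilde y_i$ be the data clipped at $R_x,R_y$. WB compute $\hat\beta=b/A$, where
$$b=\sum_i\tilde x_i\tilde y_i,\qquad A=n\alpha+\max\Big\{nc,\sum_i\tilde x_i^2\Big\}.$$
They truncate $\hat\beta$ to $[-R_\theta,R_\theta]$, add Gaussian noise with the scale $\sigma$ in (2) below, and truncate again. For neighboring datasets,
$$A'(\hat\beta-\hat\beta')=(A'-A)\hat\beta+(b-b').$$
The only troublesome factor on the right is $\hat\beta$, which may be large. Label the datasets so that $|\hat\beta|\le|\hat\beta'|$. If $|\hat\beta|>R_\theta$, multiply $b$ and $b'$ by $R_\theta/|\hat\beta|$. Neither truncated estimate moves, and $|b-b'|$ does not increase. So we may assume $|\hat\beta|\le R_\theta$, and the sensitivity bound follows. The same argument works in every dimension.

**Why hypotheses are needed.** Take $\alpha=0$ and $c=R_x=R_\theta=1$. In the first two examples, $(\varepsilon,\delta)$ is fixed, the $x_i$ are random signs, and $y_i=\theta^*x_i+\xi_i$ with independent standard Gaussian $\xi_i$. Then $A=n$, and the printed formula predicts the risk $1/n+\sigma^2+o(1/n)$.

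1. *Projection.* Let $\theta^*=1$ and $R_y=1+2\sqrt{\log n}$, so that clipping has probability $O(1/n)$. Put $S=n^{-1}\sum_i x_i\xi_i\sim\mathcal N(0,1/n)$. Then
$$\mathbb E|\hat\beta-(1+S)|\le\mathbb E\big(|\xi_1|-2\sqrt{\log n}\big)_+\le n^{-2}.$$
Also $|\Pi_1(1+S)-1|\le|\min(S,0)|$, and the loss is 4-Lipschitz on $[-1,1]$. The risk is therefore at most $1/(2n)+4/n^2+\sigma^2$, which contradicts the prediction.

2. *Clipping.* Let $\theta^*=1/2$ and $R_y=1/4$. Then $|\hat\beta|\le1/4$ and $\sigma\to0$. The risk is at least $1/16-o(1)$, while the prediction tends to zero.

3. *Large $\varepsilon$.* Let $n=2$ and $R_y=1$, and fix $\delta<1/2$. Then $\sigma=C/\varepsilon$ for a constant $C$. The neighbors $((1,0),(1,0))$ and $((1,1),(1,0))$ give $\hat\beta=0$ and $\hat\beta=1/2$. An output of at least $1/2$ has probability at most $e^{-\varepsilon^2/(8C^2)}$ under the first, and exactly $1/2$ under the second. This violates $(\varepsilon,\delta)$-DP for large $\varepsilon$.

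## 3. Privacy and Risk of the Decoupled Ridge Estimator

### 3.1. The Estimator and Its Sensitivity

**Estimator.** Fix a known $\Sigma\succ0$, radii $R_x,R_y,R_\theta>0$, and parameters $\alpha\ge0$, $c>0$, $\varepsilon>0$, $\delta\in(0,1)$. Write $\Pi=\Pi_{R_\theta}$ and
$$\tilde x_i=\Pi_{R_x}(\Sigma^{-1/2}x_i),\qquad \tilde y_i=\Pi_{R_y}(y_i),\qquad \tilde X=[\tilde x_1,\dots,\tilde x_n]\in\mathbb R^{p\times n}.$$
Record $i$ is *clipped* if either of these two projections changes its argument. Set
$$G=\tilde X\tilde X^\top,\qquad A=G+\big(nc-\lambda_{\min}(G)\big)_+I+n\alpha I,\qquad m=n(c+\alpha).$$
The matrix $A$ is WB's $\Sigma_{n,c,\alpha}$. It commutes with $G$, and satisfies $A\succeq G$ and $A\succeq mI$. Their Algorithm 1 computes
$$\hat\beta=A^{-1}\tilde X\tilde y,\qquad \tilde\beta=\Pi(\Pi\hat\beta+\sigma\zeta),\qquad \tilde\theta=\Sigma^{-1/2}\tilde\beta,\tag{1}$$
and releases $\tilde\theta$. Here $\zeta\sim\mathcal N(0,I_p)$ is independent of the data, and
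$$\sigma=\frac{R_x(4R_xR_\theta+2R_y)}{m}\cdot\frac{\sqrt{2\log(1.25/\delta)}}{\varepsilon}.\tag{2}$$

**Lemma 3.1.** *For all neighboring datasets,*
$$\|\Pi\hat\beta(Z)-\Pi\hat\beta(Z')\|\le\frac{R_x(2R_xR_\theta+2R_y)}{m}.$$

### 3.2. The Risk Decomposition

Let $y_i=x_i^\top\theta^*+\xi_i$ with independent $x_i$. The $\xi_i$ are i.i.d., independent of the covariates, with mean 0 and variance 1. Unless stated otherwise, expectations and probabilities are conditional on $(\tilde X,\theta^*)$. Put $\beta^*=\Sigma^{1/2}\theta^*$ and $\rho=\|\beta^*\|/R_\theta$. WB assume $\rho\le1$. The risk is
$$\mathcal R=\mathbb E\|\tilde\theta-\theta^*\|_\Sigma^2=\mathbb E\|\tilde\beta-\beta^*\|^2,$$
and their formula is $\mathcal R=M+o(1/n)$, where
$$M=\underbrace{\|A^{-1}(A-G)\beta^*\|^2}_{\text{bias}}+\underbrace{\operatorname{tr}(A^{-1}GA^{-1})}_{\text{sampling variance}}+\underbrace{p\sigma^2}_{\text{DP variance}}.$$

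Two quantities control the remainder. The residual $r_i=\tilde y_i-\tilde x_i^\top\beta^*-\xi_i$ vanishes unless record $i$ is clipped. The *clipping error* is
$$T=\frac{2(1+\rho)R_\theta R_x}{m}\sum_{i=1}^n\mathbb E|r_i|.$$
Without these residuals, the two vectors passed to $\Pi$ in (1) would be
$$\beta^\circ=A^{-1}(G\beta^*+\tilde X\xi),\qquad w=\Pi\beta^\circ+\sigma\zeta.$$
Their *overshoot* is
$$\Omega=\mathbb E\psi(\beta^\circ)+\mathbb E\psi(w),\qquad\text{where }\psi(v)=(\|v\|^2-R_\theta^2)_+.$$

**Theorem 3.2.** *For $\varepsilon\le1$, the estimator $\tilde\theta$ is $(\varepsilon,\delta)$-DP. For all $n$, $p$, $\theta^*$ and all parameter values,*
$$\big|\mathcal R-(M-\Omega)\big|\le\rho\,\Omega+T.\tag{3}$$

For $\rho\le1$, inequality (3) gives
$$(1-\rho)\Omega-T\ \le\ M-\mathcal R\ \le\ 2\Omega+T.$$
So the upper bound $\mathcal R\le M+T$ needs no further condition. Moreover, if $T=o(1/n)$ and $\limsup\rho<1$, then
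$$\mathcal R=M+o(1/n)\quad\text{if and only if}\quad\Omega=o(1/n).$$
In this setting, Theorem 3.2 yields the printed formula in every case in which it is true.

WB's proof takes the noise to be Gaussian and the probability of clipping to be $O(1/n)$. The first example of Section 2 shows that these assumptions are insufficient. They suffice once the ball leaves room for the noise.

**Corollary 3.3.** *Let $n\to\infty$ with $R_\theta$ fixed and $\varepsilon\le1$. All other parameters, including $p$, may depend on $n$. Suppose the $\xi_i$ are standard Gaussian, the probability that some record is clipped is $O(1/n)$, and*
$$\|\beta^*\|+3\sqrt{(p+\log n)(m^{-1}+\sigma^2)}\le R_\theta.\tag{4}$$
*Then $\mathcal R=M+o(1/n)$. If the clipping probability is $O(1/n)$ only on average over the design, then $|\mathcal R-M|$ is $o(1/n)$ on average over the design.*

For example, suppose $\limsup\rho<1$, $c+\alpha$ is bounded away from zero, and $R_x^2,R_y^2=O(p+\log n)$. Then (4) holds for large $n$ whenever $(p+\log n)^3\log(1.25/\delta)=o(n^2\varepsilon^2)$.

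## 4. Tuning $\alpha$ and $c$

WB's Theorem 4.1 tunes the estimator by minimizing $M$ under an isotropic prior. This step also has a short proof. The results below concern $M$, whose distance from the true risk is bounded by (3).

Let $\beta^*$ be independent of the design, with second-moment matrix $(\kappa/p)I$ for some $\kappa>0$. Put $K=p\sigma^2(c+\alpha)^2$, which does not depend on $(\alpha,c)$. For $a,\gamma\ge0$ and a probability measure $\nu$ on $[a,\infty)$, define
$$g(\alpha,c)=\int\frac{\kappa\lambda^2+\gamma x}{(x+\lambda)^2}\,\nu(dx)+\frac{K}{(c+\alpha)^2},\qquad\lambda=\alpha+(c-a)_+,$$
for $\alpha,c\ge0$ with $c+\alpha>0$.

**Proposition 4.1.**

1. *The prior average of $M$ is $g(\alpha,c)$, where $\nu$ is the empirical spectral distribution of $G/n$, $a=\lambda_{\min}(G/n)$ and $\gamma=p/n$. If $\nu$ converges weakly and $a,\gamma,\kappa,K$ have finite limits, then for fixed $(\alpha,c)$ it converges to the same expression evaluated at the limits.*
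2. *For every $\nu$, $g(\alpha,c)\ge g(\lambda,a)$. Hence $c=a$ is an optimal floor.*
3. *If $\nu$ is the point mass at $a=1$, then $c=1$ and $\alpha=(\gamma+K)/\kappa$ minimize $g$.*

For the Marchenko–Pastur limit with $\gamma<1$, part 2 gives WB's choice $c=(1-\sqrt\gamma)^2$. One should use this limiting edge rather than the observed eigenvalue, since Lemma 3.1 treats $c$ as fixed. With their normalization $\kappa=R_y^2/p$, part 3 gives
$$\alpha=\frac{p^2}{nR_y^2}+\frac{pK}{R_y^2}.$$
This agrees with their appendix. The statement of their theorem omits the factor $p/R_y^2$ in the second term.

## Impact Statement

A shorter privacy proof is easier to audit. The explicit remainder also shows when the three-term formula can be relied on for tuning.

## A. Proofs of the Main Results

### A.1. Proof of Theorem 3.2

*Proof of Lemma 3.1.* Primes refer to $Z'$, and $i$ is the index at which the datasets differ. For every unit vector $v$,
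$$|v^\top Gv-v^\top G'v|=|\langle\tilde x_i,v\rangle^2-\langle\tilde x_i',v\rangle^2|\le R_x^2.$$
Hence $\|G-G'\|$ and $|\lambda_{\min}(G)-\lambda_{\min}(G')|$ are at most $R_x^2$, so $\|A-A'\|\le2R_x^2$. With $b=\tilde X\tilde y$, we also have $\|b-b'\|\le2R_xR_y$.

Write $u=\Pi\hat\beta$ and $u'=\Pi\hat\beta'$. By symmetry, assume $\|\hat\beta\|\le\|\hat\beta'\|$. Let $s=1/\max\{1,\|\hat\beta\|/R_\theta\}$, so that $u=s\hat\beta$ and $Au=sb$. Either $s=1$ or $\|s\hat\beta'\|\ge R_\theta$, so $\Pi(s\hat\beta')=u'$. Since $\Pi u=u$, $\Pi$ is 1-Lipschitz and $A'\succeq mI$,
$$
\begin{aligned}
m\|u-u'\|&\le m\|u-s\hat\beta'\|\le\|A'u-sb'\|\\
&=\|(A'-A)u+s(b-b')\|\le2R_x^2R_\theta+2R_xR_y.\qquad\square
\end{aligned}
$$

*Proof of Theorem 3.2.* **(i) Privacy.** The bound in Lemma 3.1 is strictly smaller than the first factor in (2). So the Gaussian mechanism applies to $\Pi\hat\beta+\sigma\zeta$ with some $\varepsilon'<\varepsilon\le1$. The output $\tilde\theta$ is a fixed function of this vector.

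**(ii) Decomposition.** Let $\ell(v)=\|v-\beta^*\|^2$. Expanding the square gives
$$\ell(v)-\ell(\Pi v)=\psi(v)-2\langle v-\Pi v,\beta^*\rangle.\tag{5}$$
The last term has absolute value at most $2\rho R_\theta(\|v\|-R_\theta)_+\le\rho\,\psi(v)$.

We have $\beta^\circ-\beta^*=-A^{-1}(A-G)\beta^*+A^{-1}\tilde X\xi$. The vectors $\xi$ and $\zeta$ are independent and centered, with identity covariance. Therefore
$$M=\mathbb E\ell(\beta^\circ)+p\sigma^2,\qquad\mathbb E\ell(w)=\mathbb E\ell(\Pi\beta^\circ)+p\sigma^2,$$
and so
$$M-\mathbb E\ell(\Pi w)=\mathbb E[\ell(\beta^\circ)-\ell(\Pi\beta^\circ)]+\mathbb E[\ell(w)-\ell(\Pi w)].$$
By (5), the right side is within $\rho\,\Omega$ of $\Omega$.

Finally, $\ell$ is $2(1+\rho)R_\theta$-Lipschitz on the ball of radius $R_\theta$, and
$$\|\tilde\beta-\Pi w\|\le\|\hat\beta-\beta^\circ\|=\Big\|A^{-1}\sum_ir_i\tilde x_i\Big\|\le\frac{R_x}{m}\sum_i|r_i|.$$
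Thus $\mathcal R=\mathbb E\ell(\tilde\beta)$ is within $T$ of $\mathbb E\ell(\Pi w)$, which proves (3). $\square$

### A.2. Proof of Corollary 3.3

*Proof.* Condition (4) gives $\rho\le1$. By (3), it suffices to show that $\Omega$ and $T$ are $o(1/n)$.

**Overshoot.** Put
$$h=3\sqrt{p+\log n},\qquad U^2=m\|A^{-1}\tilde X\xi\|^2+\|\zeta\|^2.$$
Since $mA^{-1}GA^{-1}\preceq I$, the variable $U$ is the norm of a centered Gaussian vector in $\mathbb R^{2p}$ with covariance at most $I$. Hence $\mathbb Ee^{U^2/4}\le2^p$.

For $v\in\{\beta^\circ,w\}$, the bound $\|A^{-1}G\|\le1$, Cauchy–Schwarz and (4) give
$$\|v\|\le\|\beta^*\|+U\sqrt{m^{-1}+\sigma^2}\le R_\theta\max\{1,U/h\}.$$
As $h^2\ge4$ and $t_+\le e^t$,
$$\psi(v)\le R_\theta^2\,\frac{(U^2-h^2)_+}{h^2}\le R_\theta^2e^{(U^2-h^2)/4}.$$
So for every design, $\Omega\le2R_\theta^2\,2^pe^{-h^2/4}\le2R_\theta^2/n^2$.

**Clipping.** Let $q_i$ be the probability that record $i$ is clipped. The records remain independent given $\tilde X$, so
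$$\sum_iq_i\le-\log\prod_i(1-q_i)=O(1/n).$$
For $t=2\sqrt{\log n}$ we have $\mathbb E[|\xi_i|\mathbf 1\{|\xi_i|>t\}]=\sqrt{2/\pi}\,n^{-2}$. Since $r_i=0$ on unclipped records,
$$\mathbb E|r_i|\le(R_y+R_xR_\theta+t)\,q_i+n^{-2}.$$
The second factor in (2) exceeds $1/2$, so $R_x(R_y+R_xR_\theta)/m\le\sigma$. In particular, $R_x^2/m=O(\sigma)$. Condition (4) gives $(\log n)/m=O(1)$ and $\sigma\to0$. Therefore
$$nT=O\Big(\sigma+\sqrt{R_x^2/m}\,\sqrt{(\log n)/m}\Big)=O(\sigma+\sqrt\sigma)\to0.$$
For the averaged statement, apply the same clipping estimates without conditioning on $\tilde X$. $\square$

### A.3. Proof of Proposition 4.1

*Proof.* We use the relation
$$a+\lambda=\alpha+\max\{a,c\}\ge c+\alpha.\tag{6}$$

For part 1, $A=G+n\lambda I$, and diagonalizing $G$ gives the formula. By (6), the denominator of the integrand equals $\max\{x+\lambda,c+\alpha\}^2$ on the support of $\nu$. Written this way, the integrands are bounded, continuous and uniformly convergent on $[0,\infty)$. Weak convergence then gives the limit.

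For part 2, replacing $(\alpha,c)$ by $(\lambda,a)$ leaves the integral unchanged. By (6), it does not increase the last term.

For part 3, take $c=1$ by part 2 and put $B=\gamma+K$. Then
$$g(\alpha,1)=\frac{\kappa\alpha^2+B}{(1+\alpha)^2}=\frac{\kappa B}{\kappa+B}+\frac{(\kappa\alpha-B)^2}{(\kappa+B)(1+\alpha)^2},$$
which is smallest at $\alpha=B/\kappa$. $\square$
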